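# The Cost of Prior Compromise in Bayes Nets

Claude

*Autonomous unpublished manuscript*

## Abstract

Several Bayes nets may be combined after the data arrive, by averaging their answers, or beforehand, by fusing their graphs and aggregating their tables. This paper shows that no improvement in graph fusion can make the second approach, *prior compromise*, tractable in the worst case. The result covers every fused graph that can represent each author's distribution. It holds for every fixed entry-by-entry aggregation rule that depends on at least two authors, and for varying weighted averages whose weights stay above a positive floor. Even when each author's net consists of independent components of bounded size, no polynomial-time procedure can choose a fusion and then estimate its posteriors within a constant error below 1/2, unless P = NP. With no complexity assumption, there are such nets on $n$ binary nodes for which every fusion needs decomposable probabilistic circuits of size $2^{\Omega(n)}$ to attain that accuracy.

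## 1 INTRODUCTION

A Bayes net is useful to the extent that it can be queried, and its author usually takes care to keep it so. A user who receives nets from several authors would like their combination to inherit this property. Matzkevich and Abramson described three options for such a user [10]. The first is to keep one net and ignore the others. The second, *posterior compromise*, is to query every net and average the answers. The third, *prior compromise*, is to build one graph that accommodates all of the authors and to fill its tables with aggregated probabilities. Their algorithm **FUSE_DAGS** builds such a graph efficiently, and leaves the choice of aggregator open. The first two options cost no more than inference in the original nets. This paper asks whether a better fusion algorithm, or a better aggregator, could make the same true of the third.

Most later work has concentrated on the graph. Matzkevich and Abramson showed that minimizing its number of arcs is NP-hard [11], and Peña showed the same for its number of parameters [12]. Torrijos, Puerta, Aledo, and Gámez note that fused graphs often have large treewidth, and respond by pruning them [14]. The numbers have been studied separately. Farr, Ruggeri, and Mengersen compared prior and posterior averaging in an application [6]. The result closest to ours is due to Pennock and Wellman [13, Proposition 2]. They showed that a table-by-table aggregator which respects unanimity must be a dictatorship, if its result is required not to depend on the ordering of the nodes. A fusion algorithm escapes their theorem by committing to one ordering.

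The same dependence on the ordering keeps the usual hardness results from settling our question. Inference in general Bayes nets is NP-hard, both exactly [2] and approximately [4]. It is also easy to obtain a hard net by averaging two easy ones in a *prescribed* order; the result is an additive model in the sense of Dagum and Galper [3]. A fusion algorithm, however, chooses the order, and with it the distribution to be queried. It may inspect the authors' numbers first, and it needs only one of the $n!$ orders to be tractable. Large treewidth does not exclude this possibility, since a distribution on a dense graph may have a small representation with hidden nodes.

We construct nets for which every order fails. The nets are binary and strictly positive, and their connected components have bounded size, so posterior compromise among them takes constantly many arithmetic operations per query. Yet every prior compromise among them conceals an instance of maximum cut, which suitable evidence exposes. The aggregator may be any fixed function that depends on two or more authors. It need not be continuous, monotone, or unanimous. It may also be a weighted average whose weights are tuned separately for every table entry, provided that they stay above a positive floor. We derive two lower bounds for every constant error below 1/2: one on running time, assuming P ≠ NP, and an unconditional exponential one on circuit size.

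## 2 COMPROMISE AND INFERENCE

Fix a number $m\ge2$ of authors. Each supplies a Bayes net on the same $n$ binary nodes, with rational table entries strictly between 0 and 1. Let $P_i$ be the joint distribution of author $i$.

A *consensus structure* is any directed acyclic graph (DAG) $D^*$ on these nodes according to which every $P_i$ factors. Graphs obtained by arc reversal and graph union qualify, as does every complete DAG. A *prior compromise* $P^*$ is a Bayes net on $D^*$ whose tables aggregate the authors' probabilities $P_i(v\mid \mathrm{pa}(v))$, where $\mathrm{pa}(v)$ denotes the parents of $v$ in $D^*$. We consider two kinds of *scheme*.

- **A fixed rule** is a function $f:(\mathbb Q\cap(0,1))^m\to(0,1)$, applied to every entry:
$$P^*(v=1\mid \mathrm{pa}(v))=f\big(P_1(v=1\mid \mathrm{pa}(v)),\dots,P_m(v=1\mid \mathrm{pa}(v))\big).$$
The rule *consults* author $i$ if changing its $i$th argument alone can change its value.

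- **Averaging with floor $\delta$** makes every entry a weighted average of the authors' entries, with all weights at least $\delta$. The weights may depend in any way on the nets, the node, and the values of its parents.

Call a scheme *genuine* if it is a fixed rule that consults at least two authors, or averaging with a floor $\delta>0$. Arithmetic means, log-odds means, and medians are all genuine.

Neither condition can be dropped. If $f$ consults only author $i$, then any consensus structure containing that author's DAG yields a $P^*$ that factors according to that DAG. If there is no floor, take a complete DAG and weight each author in proportion to the probability that the author assigns to the parent values. Then $P^*=\frac1m\sum_iP_i$, whose posteriors are computed by querying the authors separately.

A *query* consists of a node $v$ and evidence $e$, which assigns values to some other nodes. A *compromise procedure with error $\frac12-\varepsilon$* is a deterministic algorithm with two stages. It first reads the nets, outputs a consensus structure, and commits to a prior compromise $P^*$ on it. It need not write out the tables. It then answers each query with a number within $\frac12-\varepsilon$ of $P^*(v=1\mid e)$. Throughout, $0<\varepsilon<\frac12$ is fixed. Error $\frac12$ is attained by always answering $\frac12$.

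We use only one property of consensus structures. Take a topological order of $D^*$, and let $\mathrm{pre}(v)$ be the nodes before $v$. Since $P_i$ factors according to $D^*$,
$$P_i(v\mid\mathrm{pa}(v))=P_i(v\mid\mathrm{pre}(v)).\tag{1}$$

## 3 NETS THAT RESIST EVERY FUSION

### 3.1 PRELIMINARIES

- A *signed graph* has a sign $\pm1$ on each edge. An assignment $x$ of *spins* $\pm1$ to its vertices *satisfies* the edge $gg'$ if $x_gx_{g'}$ equals its sign. Let $\mathrm{sat}(x)$ count the satisfied edges. The letter $G$ denotes a bipartite signed graph with $h$ vertices, all of degree 1, 2, or 3. Its sides are called *left* and *right*.

- A *sensor* is a pair of rationals $(\alpha,\gamma)$ with $0<\gamma<\min(\alpha,1-\alpha)$. Applied in *direction* $d=\pm1$ to a hidden fair sign $H=\pm1$, it outputs 1 with probability $\alpha+d\gamma H$, and 0 otherwise. Successive outputs are independent given $H$.

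- A *script* is a finite sequence of steps, each with a direction. It begins with zero or more *dormant* steps, each carrying a target $r$. It may continue with one *reveal* step, followed by zero or more *live* steps, each carrying two targets $r_-<r_+$. Targets are rationals in $(0,1)$.

### 3.2 INFORMAL STATEMENT

Suppose that author 1 believes that a node depends on a spin $x$, while author 2 believes that it depends on another spin $x'$. If the node comes after both spins, its aggregated table depends on both, and observing it couples them. Many such couplings encode a signed graph. The fusion algorithm can remove them by putting the observed nodes first.

We therefore hide the spins, and replace each observed node with a *block* of nodes. Only the parity of a block carries information about a hidden sign, as in exclusive-or secret sharing. Whichever node of the block comes last then acts as a sensor. The number of ones among the earlier nodes is an *address* that selects which sensor it is. Since addresses are part of the evidence, we can assign roles to the blocks after seeing the order. An early block is left partly unobserved and supplies a spin. Later blocks couple it to other spins.

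An arbitrary rule $f$ raises two further difficulties. Since $f$ may be discontinuous, its arguments must be controlled exactly. Scripts provide this control. In addition, unwanted blocks cannot be switched off. We arrange for their contributions to telescope.

### 3.3 THE CONSTRUCTION

The first lemma finds a place at which a rule couples two authors.

**Lemma 1** *Let $f$ consult at least two authors. After renumbering the authors, there are rationals $z_3,\dots,z_m$, $p_-<p_+$, and $q_-<q_+$ in $(0,1)$, and a value $o\in\{0,1\}$, with the following property. Put $F_1(p,q)=f(p,q,z_3,\dots,z_m)$, $F_0=1-F_1$, and $\ell=\ln F_o$. Then*
$$J=\ell(p_+,q_+)+\ell(p_-,q_-)-\ell(p_+,q_-)-\ell(p_-,q_+)\ne0 .$$

*Proof:*

We first show that some point lies on two axis-parallel lines along which $f$ is not constant. Suppose otherwise, and take one line, say in direction 1, along which $f$ is not constant. Then $f$ is constant along every other axis-parallel line that meets it. Shifting the line in any one other coordinate therefore gives a line with the same values, to which the same argument applies. Thus all lines in direction 1 carry the same values, and $f$ consults only author 1, a contradiction.

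Such a point is a corner of an axis-parallel rectangle on which $f$ takes the value $a$ at that point, values $b\neq a$ and $c\ne a$ at the adjacent corners, and some value $a'$ at the opposite corner. If $J=0$ for both choices of $o$, then $aa'=bc$ and $(1-a)(1-a')=(1-b)(1-c)$. Hence $a+a'=b+c$, and $(a-b)(a-c)=a^2-a(a+a')+aa'=0$, a contradiction. □

For averaging, set $o=1$. The second lemma shows that every script can be carried out exactly.

**Lemma 2** *Every script has a sequence of sensors with the following property. Fix the output of every dormant and live step to $o$. Let the reveal step, if there is one, have direction $d_0$ and either output $y$, and call $x=d_0(2y-1)$ the spin. Then, given the preceding outputs, a step outputs 1 with probability*

- *$r$, if it is dormant with target $r$;*
- *$\frac12$, if it is the reveal step;*
- *$r_{dx}$, if it is live with direction $d$ and targets $r_-<r_+$.*

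*For scripts of bounded length, the sensors can be found in time polynomial in the bit length of the targets.*

*Proof:*

Let $\mu$ be the conditional mean of $H$ given the outputs so far. The next output is 1 with probability $\alpha+d\gamma\mu$. By Bayes' rule, outputs 1 and 0 change $\mu$ to
$$\frac{\alpha\mu+d\gamma}{\alpha+d\gamma\mu}\qquad\text{and}\qquad\frac{(1-\alpha)\mu-d\gamma}{1-\alpha-d\gamma\mu},\tag{2}$$
respectively. We define the sensors in terms of a rational $\xi>0$ and let $\xi\to0$.

At a dormant step, take $\gamma=\xi^2$ and $\alpha=r-d\gamma\mu$. This meets the target, and is a sensor for small $\xi$. Initially $\mu=0$, so (2) gives $\mu=O(\xi^2)$ throughout these steps.

At the reveal step, take $\gamma=\frac12-\xi$ and $\alpha=\frac12-d_0\gamma\mu$. This is a sensor for small $\xi$, because $\alpha=\frac12+O(\xi^2)$. From now on there are two conditional means, $\mu_+$ and $\mu_-$, one for each spin. By (2), $\mu_x\to x$.

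At a live step, take
$$\gamma=\frac{r_+-r_-}{\mu_+-\mu_-},\qquad \alpha=r_d-d\gamma\mu_+ .$$
Then $\alpha+d\gamma\mu_x=r_{dx}$ for both spins. The pair $(\alpha,\gamma)$ tends to $\big(\frac{r_++r_-}2,\frac{r_+-r_-}2\big)$, which satisfies the strict inequalities defining a sensor. Both maps in (2) fix $\mu=\pm1$, so $\mu_x\to x$ still holds after the step. There are finitely many steps, so every sufficiently small $\xi$ works.

If the length is bounded and the targets have $B$ bits, all of these quantities are rational functions of $\xi$ of bounded degree, with $O(B)$-bit coefficients. By Cauchy's bound on roots, the required inequalities hold for all positive $\xi$ below some $2^{-O(B)}$. It suffices to try $\xi=\frac12,\frac14,\dots$ in turn. □

We now build the nets for a signed graph $G$. They depend on an integer $t\geq1$, a finite set $T$ of targets, and a *polarity* $\sigma=\pm1$ for each edge of $G$.

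- For a fixed rule, $t$ will be a large constant. The set $T$ consists of $q_-$, $q_+$, and the numbers $p_-+\frac iL(p_+-p_-)$ for $1\le L\le t$ and $0\le i\le L$. The polarity of an edge is its sign times the sign of $J$.
- For averaging, $t=1$ and $T=\{\eta,\frac13,\frac23,1-\eta\}$, where $\eta\le\frac14$ will be small. The polarity of an edge is the opposite of its sign.

**Addresses.** Apply Lemma 2 to every script of length at most $768t$ with targets in $T$, and collect the resulting sensors. List all triples $((\alpha_1,\gamma_1),(\alpha_2,\gamma_2),d)$ of two collected sensors and a direction, and number them $j=0,\dots,I-1$. The *address* of triple $j$ is the number $w\in\{3j,3j+1\}$ with $(-1)^{w+1}=d$. Put $N=3I$. For $i=1,2$ and each triple, define
$$W_i(w)=\frac{1-\alpha_i}{\gamma_i},\qquad W_i(w+1)=\frac{\alpha_i}{\gamma_i}.$$
The pairs $\{w,w+1\}$ are disjoint, so these definitions do not conflict. Set $W_i=2$ on the rest of $\{0,\dots,N\}$. All values of $W_i$ exceed 1.

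**Nodes.** Place 128 *clusters* over each vertex of $G$. Any two clusters over adjacent vertices share a *bundle*, which has the polarity of the corresponding edge. A bundle consists of $2t$ blocks, and a block consists of $N$ new nodes. Every node thus belongs to one left cluster and one right cluster. A cluster has at most 384 bundles, and hence at most $768t$ blocks.

**Distributions.** Author 1 regards the left clusters as independent. To generate one, draw a fair sign $H$, and then draw its blocks independently. A block takes the value $y\in\{0,1\}^N$, having $|y|$ ones, with probability proportional to
$$W_1(|y|)+H(-1)^{|y|}.$$
Author 2 treats the right clusters in the same way, using
$$W_2(|y|)+\sigma H(-1)^{|y|},$$
where $\sigma$ is the polarity of the block's bundle. The normalizing constants do not depend on $H$.

The signs $H$ are summed out; they are not nodes. Each of the two authors uses a complete DAG on each of that author's clusters. For a fixed rule, each author $i\ge3$ regards all nodes as independent, and equal to 1 with probability $z_i$. For averaging, these authors copy author 2. All of the distributions are rational and strictly positive. Every component has at most $768tN$ nodes, and $n\le3\cdot128^2\,tNh$.

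**Evidence.** Now let a consensus structure be given, and fix a topological order. The *time* of a block is the position of its last node. The time of a bundle is the earliest time of its blocks. For a cluster $u$, let $\mathrm{Early}(u)$ be the three clusters that share its three earliest bundles.

**algorithm SELECT_EVIDENCE**

1. For each vertex $g$, choose an *active* cluster $a(g)$ over $g$ and a *partner* $b(g)\in\mathrm{Early}(a(g))$. Do so in such a way that the partners are distinct and no set $\mathrm{Early}(a(g))$ contains an active cluster (Lemma 3). A bundle is *active* if both of its clusters are, and *idle* otherwise.

2. The *free node* of $g$ is the last node of the earliest block shared by $a(g)$ and $b(g)$. Each cluster contains at most one free node.

3. In each bundle, list the blocks by time and group them into $t$ consecutive *pairs*. Give the two blocks of each pair the directions $d=+1$ and $d=-1$.

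4. Give each cluster a script with one step per block, in order of time. The step has direction $d$ in a left cluster and $\sigma d$ in a right cluster. The block containing the cluster's free node is the reveal step. If there is no free node, all steps are dormant. Call a pair *full* if both of its blocks are live in both clusters.

5. Assign the targets.
   - *Fixed rule.* Left clusters use $p_-$ when dormant and $(p_-,p_+)$ when live. Right clusters use $q_-$ and $(q_-,q_+)$. There is one exception. If an idle bundle has $L\ge1$ full pairs, divide $[p_-,p_+]$ into $L$ equal intervals. The left cluster uses the endpoints of the $i$th interval for both blocks of the $i$th full pair.
   - *Averaging.* Dormant steps use $\frac13$. Live steps use $(\eta,1-\eta)$ in active bundles and $(\frac13,\frac23)$ in idle bundles.

6. The two scripts containing a block assign it two sensors. Together with its direction $d$, these determine an address $w$. Set $w$ of the block's first $N-1$ nodes to 1 and the others to 0. Set its last node to $o$, unless that node is free.

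**end SELECT_EVIDENCE**

Let $e$ be the resulting evidence. The value of the free node of $g$ determines the spins of $a(g)$ and $b(g)$ as in Lemma 2. We identify that value with the spin $x_g$ of $a(g)$.

### 3.4 PROOF OF CORRECTNESS

We must show that the clusters can be selected, that the authors follow the scripts, and that the compromise then encodes $G$.

**Lemma 3** *Step 1 can be carried out in polynomial time. Every pair in an active bundle is then full.*

*Proof:*

Call a cluster *popular* if it belongs to more than 18 sets $\mathrm{Early}(u)$. The clusters over one vertex have at most $3\cdot128\cdot3=1152$ such memberships in total, so fewer than 64 of them are popular.

Process the vertices one at a time, choosing an unpopular $a(g)$ for each. A previously chosen $a(g')$ over a neighbor excludes the three clusters in $\mathrm{Early}(a(g'))$, and the at most 18 clusters $u$ with $a(g')\in\mathrm{Early}(u)$. At most 63 clusters are excluded, so a choice remains. Clusters over nonadjacent vertices share no bundle, so no $\mathrm{Early}(a(g))$ contains an active cluster.

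Each set $\mathrm{Early}(a(g))$ has three members. A cluster lies in at most three of these sets, because it shares bundles with at most three active clusters. By Hall's theorem the sets have distinct representatives, which a matching algorithm finds.

Finally, an active bundle is not among the three earliest bundles of either of its clusters. The times of all its blocks therefore follow both reveal steps. □

**Lemma 4** *Consider assignments that extend $e$, and let $i\in\{1,2\}$. If $v$ is not last in its block, then $P_i(v=1\mid\mathrm{pre}(v))$ does not depend on the free nodes. If $v$ is last, this probability is the one that Lemma 2 prescribes for the corresponding step in author $i$'s cluster.*

*Proof:*

Other clusters are independent of the one containing $v$, and may be ignored. Summing out any one node of a block cancels the term $(-1)^{|y|}$. Hence the distribution of any proper subset of a block does not depend on $H$.

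If $v$ is not last, its conditional probability therefore depends only on the earlier nodes of its own block. None of these is free.

It also follows that the only earlier factors that depend on $H$ are those of the last nodes of completed blocks, given their addresses. For author 1, a last node with address $w$ equals 1 with probability
$$\frac{W_1(w+1)+H(-1)^{w+1}}{W_1(w)+W_1(w+1)}=\alpha_1+d\gamma_1H.$$
For author 2 the probability is $\alpha_2+\sigma d\gamma_2H$. These are the sensors and directions of the scripts. □

**Theorem 1** *Fix a genuine scheme and an integer $K\ge1$. There are constants $c$ and $s$ such that every $G$ has $m$ nets, on $n\le ch$ nodes and with components of at most $s$ nodes, with the following property. For every consensus structure, and every prior compromise $P^*$ on it under the scheme,* **SELECT_EVIDENCE** *gives*
$$\ln P^*(x,e)=\beta\,\mathrm{sat}(x)+\rho(x),\tag{3}$$
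*where $\beta\ge K$, and changing one spin changes $\rho$ by at most $\beta/K$.*

*The nets and the evidence are computable in time polynomial in $h$. For averaging, $c$ and $s$ are absolute constants, and the time is polynomial in $h$ and $K$ jointly.*

*Proof:*

The probability $P^*(x,e)$ is a product with one factor per node. Equation (1) and Lemma 4 identify the numbers that are aggregated in each factor. Below, a *constant* is a quantity that does not depend on $x$.

*Fixed rule.* Nodes that are not last in their blocks contribute constants. Consider the two last nodes of a pair in a bundle of polarity $\sigma$. There are three cases.

First, suppose that the pair is full. Let $x_{\mathrm L}$ and $x_{\mathrm R}$ be the spins of its clusters, and let $r_-<r_+$ be its left targets. Write $\lambda(p)=\ell(p,q_+)-\ell(p,q_-)$. The contribution of the pair to the logarithm is
$$\sum_{d=\pm1}\ell(r_{dx_{\mathrm L}},q_{\sigma dx_{\mathrm R}})=\text{constant}+\tfrac12\big(\lambda(r_+)-\lambda(r_-)\big)\,\sigma x_{\mathrm L}x_{\mathrm R}.\tag{4}$$
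Indeed, the sum is $\ell(r_+,q_+)+\ell(r_-,q_-)$ when $\sigma x_{\mathrm L}x_{\mathrm R}=1$, and is $\ell(r_+,q_-)+\ell(r_-,q_+)$ otherwise.

Second, suppose that one cluster is dormant at both blocks, and the other is either dormant at both or live at both. The contribution is constant, since changing a spin at most exchanges the two terms.

In every remaining pair, one of the clusters has steps of different kinds at the two blocks. Call such a pair *mixed*. The reveal time of that cluster lies between the times of the two blocks, inclusive. The pairs of a bundle occupy disjoint time intervals, so a bundle has at most two mixed pairs. Let $\Lambda$ be the largest value of $|\ln F_y(p,q)|$ for $y\in\{0,1\}$, $p\in\{p_-,\frac12,p_+\}$, and $q\in\{q_-,\frac12,q_+\}$. Each last node of a mixed pair contributes a number in $[-\Lambda,0]$. Note that $|J|\le2\Lambda$, and that $\Lambda$ does not depend on $t$.

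Now sum over each bundle, using $J=\lambda(p_+)-\lambda(p_-)$. By Lemma 3 and (4), the active bundle of an edge $gg'$ contributes a constant plus $\frac12tJ\sigma x_gx_{g'}$. By the choice of polarity, this is larger by $\beta=t|J|$ when the edge is satisfied than when it is not.

In an idle bundle, the coefficients in (4) telescope. Its full pairs, if there are any, together contribute a constant plus $\frac12J\sigma x_{\mathrm L}x_{\mathrm R}$. The contribution of the entire bundle therefore varies by at most $|J|+4\Lambda\le6\Lambda$.

Let $\rho$ collect the constants and the idle bundles. The spin $x_g$ affects only the at most 768 bundles of $a(g)$ and $b(g)$, so it changes $\rho$ by at most $4608\Lambda$. It suffices to choose $t$ with $t|J|\ge K\max(1,4608\Lambda)$. Then $t$, $T$, $N$, and all tables depend only on $f$, $K$, and the local signs in $G$. The construction needs only finitely many constants derived from $f$, so $f$ need not be computable.

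*Averaging.* Here $t=1$ and $|T|=4$. The number of scripts, and hence $N$, is bounded independently of $\eta$. This gives absolute constants $c$ and $s$.

Let $M_v$ be the larger of the conditional probabilities that authors 1 and 2 give to the value of $v$. The factor of $v$ in $P^*(x,e)$ lies in $[\delta M_v,M_v]$, whatever the weights. If $v$ is not last in its block, $M_v$ is constant. If $v$ is last in a block of an idle bundle, $M_v\in[\frac13,1]$.

Consider the two last nodes of an active bundle. If its edge is satisfied, then $\sigma x_gx_{g'}=-1$, and at each node one author gives the value 1 probability $1-\eta$. The product of the two numbers $M_v$ is then $(1-\eta)^2$. If the edge is not satisfied, the authors agree at both nodes, and the product is $\eta(1-\eta)$.

Thus (3) holds with $\beta=\ln(1/\eta)$, and with all values of $\rho$ in an interval of length $n\ln(3/\delta)$. Choose $\eta$ to be a power of $\frac12$ with $\beta\ge Kch\ln(3/\delta)$. This takes $O(Kh)$ bits, so Lemma 2 gives the stated running time. □

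### 3.5 THE LOWER BOUNDS

The first bound concerns time. Its proof fixes one variable at a time according to approximate posteriors, a device taken from Dagum and Luby [4].

**Theorem 2** *For every genuine scheme and every $\varepsilon$, there is a constant $s$ such that the following statements hold for nets whose components have at most $s$ nodes.*

1. *Unless P = NP, no compromise procedure with error $\frac12-\varepsilon$ runs both stages in polynomial time.*
2. *For averaging, $s$ is an absolute constant. Unless the Exponential Time Hypothesis (ETH) fails, no such procedure runs both stages in time $2^{o(n)}$ times a polynomial in the input length.*

*Proof:*

Given $G$, build the nets of Theorem 1, let the procedure choose its consensus structure, and compute $e$. Query the free nodes one at a time. After each query, add to the evidence a value whose estimated probability is at least $\frac12$. Its true conditional probability is at least $\varepsilon$.

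The final assignment $x$ has $P^*(x\mid e)\ge\varepsilon^h$. If $x^*$ maximizes $\mathrm{sat}$, it follows that $P^*(x,e)\ge\varepsilon^hP^*(x^*,e)$. Since $|\rho(x^*)-\rho(x)|\le h\beta/K$ and $\beta\geq K$, equation (3) gives
$$\mathrm{sat}(x^*)-\mathrm{sat}(x)\le\frac{h\,(1+\ln(1/\varepsilon))}{K}.\tag{5}$$

For part 1, we use the fact that, for some $\kappa>0$, it is NP-hard to find a cut within a factor $1-\kappa$ of the maximum in a graph of maximum degree 3 [1]. Take such a graph with $M$ edges and no isolated vertices. Replace each edge with a path of two edges, one positive and one negative. This gives a bipartite $G$ with $h\le3M$, whose optimum is $M$ plus the maximum cut. Any $x$ defines a cut of size at least $\mathrm{sat}(x)-M$, and the maximum cut is at least $M/2\ge h/6$. By (5), a constant $K\ge6(1+\ln(1/\varepsilon))/\kappa$ gives the forbidden approximation.

For part 2, take $K=\lceil2h(1+\ln(1/\varepsilon))\rceil$, so that (5) makes $x$ optimal. Under ETH, 3SAT with $M$ clauses cannot be decided in time $2^{o(M)}$ [7]. The standard linear reduction gives the same bound for not-all-equal 3SAT.

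Represent each clause by a negative triangle on its three literal occurrences. Represent each variable by a positive path with one vertex per occurrence, and join that vertex to the occurrence by an edge bearing the sign of the literal. Every triangle has an unsatisfied edge, and the formula has a not-all-equal assignment exactly when only $M$ edges need be unsatisfied. Finally, subdivide each edge into a positive edge and an edge of the original sign. This preserves the least number of unsatisfied edges, and gives a bipartite $G$ of maximum degree 3. Since $n=O(h)=O(M)$, the procedure would contradict ETH. □

Theorem 2 leaves room for an expensive compilation step followed by cheap queries. The next theorem rules this out for the standard compiled representations.

A *decomposable circuit* has two-input sum and product gates. Its leaves, which also count as gates, are nonnegative constants and indicators of node values. The *scope* of a gate is the set of nodes appearing below it, and the two inputs of a product must have disjoint scopes. The circuit computes a nonnegative function $R$, which defines posteriors by normalization. A Bayes net, with any number of additional hidden nodes, has such a circuit of size polynomial in the total table size of its junction tree [5].

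The proof begins with the known decomposition of a circuit into balanced products, used for sum-product networks by Martens and Medabalimi [9]. We include the short argument.

**Theorem 3** *For every genuine scheme and every $\varepsilon$, there are constants $s$ and $c'>0$ such that, for infinitely many $n$, there are $m$ nets on $n$ nodes, with components of at most $s$ nodes, that have the following property. Let $P^*$ be any prior compromise under the scheme, on any consensus structure. Suppose that a decomposable circuit defines the posterior of each node given every assignment to all the others, and is always within $\frac12-\varepsilon$ of the posterior under $P^*$. Then it has at least $2^{c'n}$ gates.*

*Proof:*

There are infinitely many 3-regular bipartite graphs whose second largest eigenvalue is at most $2\sqrt2$ [8]. Let $G$ be one of them, with all signs positive. Call a partition $(A,B)$ of its vertices *balanced* if both parts have at least $h/3$ vertices. Such a partition is crossed by at least $(3-2\sqrt2)|A||B|/h\ge h/27$ edges.

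Apply Theorem 1 with $K$ so large that $\exp(1-K)\le\varepsilon/2$. Take a circuit with $S$ gates, substitute $e$, and write $R(x)$ for the resulting function of the spins.

**Claim 1** *$R$ is a sum of at most $S+1$ terms $U(x)=U_A(x_A)U_B(x_B)$, where the factors are nonnegative and each term has its own balanced partition.*

If the output's scope has more than $2h/3$ nodes, descend repeatedly to the input of larger scope, and stop at the first gate whose scope $A$ has at most $2h/3$ nodes. Then $|A|>h/3$. At each product above this gate, only one input depends on it, and the other has scope disjoint from $A$. Hence the output is the value of this gate times a nonnegative function of the spins outside $A$, plus the output obtained by replacing the gate with 0.

Make that replacement and repeat. After at most $S$ rounds the output has scope at most $2h/3$, and is itself a term of the required form. This proves the claim.

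Say that a term $U$ *covers* $x$ if $U(x)\ge R(x)/(S+1)$. Every $x$ is covered by some term. We show that, unless $S$ is exponential, each term covers an exponentially small fraction of the assignments.

Fix a term and its partition. Since degrees are bounded, we can greedily select $k=\lceil c_1h\rceil$ crossing edges whose *surroundings* are pairwise disjoint, for an absolute constant $c_1>0$. The surroundings of an edge are its ends and their neighbors. Call a selected edge *loose* in $x$ if its ends have equal spins and the other two neighbors of its end in $B$ have opposite spins.

Flipping the $B$-end of a loose edge lowers $\mathrm{sat}$ by exactly 1. By (3), the flipped value has conditional probability at most $\exp(1-K)\le\varepsilon/2$ under $P^*$, and hence at most $(1-\varepsilon)/2$ under $R$. So $R(x)>0$, and the flip multiplies $R$ by at most
$$\theta=\frac{1-\varepsilon}{1+\varepsilon}<1.$$
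The flip does not affect which other selected edges are loose.

Flipping *both* ends of a loose edge preserves the set of loose edges. These double flips partition the assignments into classes. A class with $L$ loose edges is a cube with $2^L$ members. Suppose that $U$ covers two members $x,x'$ of a class, differing in $j\ge1$ edges. Each of the assignments $(x_A,x'_B)$ and $(x'_A,x_B)$ arises from one of them by $j$ single flips. Therefore
$$\frac{R(x)R(x')}{(S+1)^2}\le U(x)U(x')=U(x_A,x'_B)\,U(x'_A,x_B)\le\theta^{2j}R(x)R(x'),$$
where the last step uses $U\le R$. Thus $\theta^{-j}\le S+1$.

If $S+1\ge\theta^{-k/32}$, we are done. Otherwise $j<k/32$. In a class with $L\ge k/8$, the covered members then lie in a Hamming ball of radius $L/4$. By Hoeffding's inequality, they form a fraction at most $\exp(-L/8)\le\exp(-k/64)$ of the class.

For a uniformly random $x$, the selected edges are loose independently with probability $\frac14$. The classes with $L<k/8$ therefore contain a fraction at most $\exp(-k/32)$ of all assignments. In total, a term covers a fraction at most $2\exp(-k/64)$, and so $S+1\ge\frac12\exp(k/64)$.

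In both cases $S=2^{\Omega(h)}$. Since $n\le ch$, the theorem follows. □

Every distribution on $n$ binary nodes has a decomposable circuit with $O(2^n)$ gates. Theorem 3 is therefore optimal up to the constant in the exponent.

## 4 AN EXAMPLE

Four nodes illustrate both the coupling and the reason for the blocks. Both authors regard $A$ and $B$ as independent fair bits. The first gives $A$ two children, $C$ and $C'$. The second gives the same children to $B$.

| | first author | second author |
|---|---|---|
| probability that $C=1$ | .9 if $A=1$, else .1 | .9 if $B=1$, else .1 |
| probability that $C'=1$ | .1 if $A=1$, else .9 | .1 if $B=1$, else .9 |

Suppose that $B=0$ and $C=C'=1$ are observed. Each author gives $A=1$ probability .5, and so does the posterior compromise.

**FUSE_DAGS** adds the second author's arcs without any reversal. Under simple averaging, the event $C=C'=1$ then has probability .09 when $A=B$, and .25 when $A\ne B$. The prior compromise answers $.25/.34\approx.74$. It has acquired a preference for $A\ne B$ that neither author holds. Repeating the pattern along the edges of a graph produces a preference for large cuts.

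A different fusion removes this effect. On the complete DAG with order $C,C',B,A$, the answer is a single table entry, the average of .5 and .5.

Blocks prevent such a repair. Take $N=3$, with $W_1(0)=W_1(1)=\frac54$ and $W_1(2)=W_1(3)=\frac{50}{49}$. No two nodes of this block say anything about $H$. If the first two are observed to be 0, the third equals 1 with probability $.5-.4H$, and behaves like $C'$. If they are observed to be 1, that probability is $.5-.49H$, and the third node nearly reveals $H$. Both roles are available whichever node comes last.

## 5 SUMMARY

Keeping one net and averaging the answers of several nets both preserve tractability. A genuine prior compromise does not, regardless of the consensus structure on which it is built. Among fixed entry-by-entry rules, only those that consult at most one author escape the lower bounds. Among weighted averages, escape requires that some weights be allowed to approach zero. The bounds hold for every constant error below the trivial one, and the bound on circuit size is unconditional.

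These are worst-case results. The components have constant size, but the constants are very large, and for a fixed rule they depend on the rule and the error. The evidence is chosen after the fusion, and is improbable. We have not determined whether the same bounds hold for all consensus structures when the authors supply trees, or when the evidence is drawn from one of the authors' distributions.
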